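# Trees, Triangles and Rings: The Limits of Greedy Geo-Distributed Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $k\ge3$ files stored on a connected weighted graph with $n>k$ nodes, each holding one linear combination of the files. An assignment is greedy if every node finds all $k$ files, uncoded, on $k$ nodes closest to it. Pathegama and Cadambe proved that trees, and cycles whose length is divisible by $k$, admit greedy assignments for all edge weights, and asked for richer topologies. We show that a graph has this property if and only if it is such a cycle or all of its cycles are triangles. The list is unchanged if each latency may exceed its lower bound by any fixed factor below $2$ for $k\ge4$, or below the golden ratio for $k=3$. Both thresholds are sharp. We also prove that deciding whether a greedy assignment exists is NP-complete on a tree with one added edge, when $k$ is part of the input. For fixed $k\ge3$ and a fixed field, minimizing average latency on a minor-closed class is NP-hard if the class contains all planar graphs, and takes polynomial time otherwise.

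## I. Introduction

When the servers of a storage system are far apart, the time needed to read a file is governed by how far the request must travel. Acharya, Kumar and Cadambe [2] modeled such a system as a weighted graph with $n$ nodes and $k$ files, in which every node has room for one possibly coded file. The ideal outcome is a *greedy assignment*, where the $k$ nearest nodes of each node hold the $k$ files uncoded. No code has lower average latency than a greedy assignment.

Pathegama and Cadambe [1] showed that deciding whether a greedy assignment exists is NP-complete for each fixed $k\ge3$. They also gave two families of topologies on which one exists whatever the link delays are: trees, and cycles with $k\mid n$. They proposed finding richer topologies as the next step. The following example shows that even the simplest combination of their two families can fail.

*Example 1.* Let $k=3$. Take the cycle $0,1,\dots,5$ and attach a leaf $p$ to node $0$. Give the edge $0p$ weight $1$, the edges $01$ and $05$ weight $2$, and all other edges weight $4$.

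The three nodes nearest to $1$ are $\{1,0,p\}$, and those nearest to $5$ are $\{5,0,p\}$. A greedy assignment must therefore place the same file on $1$ and $5$. The nodes nearest to $2$, $3$ and $4$ are $\{1,2,3\}$, $\{2,3,4\}$ and $\{3,4,5\}$. Hence $5$ holds the same file as $2$, which differs from the file on $1$. No greedy assignment exists.

Our main result determines all topologies that admit a greedy assignment for every choice of weights (Sec. IV). For $n>k\ge3$, they are the graphs with no cycle longer than three, and the cycles with $k\mid n$. Thus the two guarantees of [1] extend to trees of edges and triangles, and no further. The third family in [1], graphs of large minimum degree, requires unit weights and so does not conflict with this.

The classification survives a substantial relaxation. If every latency may exceed its lower bound by a factor $\alpha$, no new topology appears until $\alpha$ reaches $2$ for $k\ge4$, or $(1+\sqrt5)/2$ for $k=3$. New topologies do appear at exactly these values.

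We also determine how far the tree algorithm of [1] can be extended (Sec. III). That algorithm runs in polynomial time even when $k$ is part of the input. In this regime, one additional edge makes the problem NP-hard. For fixed $k\ge3$ and a fixed field, the problem is NP-hard on planar graphs, while on bounded treewidth an optimal, possibly coded, assignment can be found in polynomial time.

### A. Related Work

The model, the latency lower bound and the coloring formulation come from [2]. That paper also shows that greedy assignments always exist for $k=2$, and that none exists on the unit four-cycle for $k=3$. Later papers treat codes with optimal worst-case latency [3] and nonuniform demands [4]. The coloring criterion of [2] applies to one weighted network at a time. To our knowledge, the topologies that satisfy it for all weights had not been characterized.

Jiang and Bruck studied related colorings for storing segments of a coded file [5], and gave an interleaving algorithm for trees with unequal memory sizes [6]. The sufficiency half of our classification is close to these works and to [1]. It combines their tree argument with the standard replacement of a triangle by a star. Our contribution is the converse and its sharp thresholds.

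Placement of uncoded replicas in general metrics has been studied through distributed protocols [7] and approximation algorithms [8], [9]. Our hardness results concern exact optimization on very sparse topologies, and they hold when coding is allowed. The reduction in [1] uses graphs of minimum degree at least $k-1$, so it cannot give planar instances for $k\ge7$.

## II. System Model and Latency Metrics

We use the model of [1]. A *topology* is a connected simple graph $G=(V,E)$ with $n>k$ nodes. A *network* is a topology with a weighting $w:E\to(0,\infty)$, and $\tau$ is its shortest-path metric. In computational statements, weights are rational.

Fix a finite field $\mathbb F$, and identify the files $W_1,\dots,W_k$ with the unit vectors of $\mathbb F^k$. An *assignment* gives each node $v$ a vector $X_v\in\mathbb F^k$, so that these vectors span $\mathbb F^k$. It is *uncoded* if every $X_v$ is a nonzero multiple of a file. By time $t\in\mathbb R$, node $u$ can compute the subspace
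$$U_u(t)=\operatorname{span}\{X_v:\tau(u,v)\le t\}.$$
The latency of file $j$ at $u$, and the average latency, are
$$\ell^{(u)}_j=\min\{t:W_j\in U_u(t)\},\qquad L_{\rm avg}(X)=\frac1{nk}\sum_{u\in V}\sum_{j=1}^k\ell_j^{(u)}.$$

*a) Distance profile and $k$-sites.* Let $0=\lambda_1^{(u)}\le\dots\le\lambda^{(u)}_n$ be the sorted distances from $u$. Let $\ell^{(u)}_{[1]}\le\dots\le\ell^{(u)}_{[k]}$ be its sorted latencies. Decoding $j$ files takes at least $j$ nodes, which gives the bounds of [2]:
$$\ell^{(u)}_{[j]}\ge\lambda_j^{(u)},\qquad L_{\rm avg}(X)\ge\Lambda:=\frac1{nk}\sum_{u\in V}\sum_{j=1}^k\lambda_j^{(u)}.\tag{1}$$

*Definition II.1.* A *$k$-site* of $u$, or simply a *site*, is a set $S$ of $k$ nodes such that $\tau(u,v)\le\tau(u,v')$ whenever $v\in S$ and $v'\notin S$.

A site of $u$ contains $u$. It also contains every shortest path from $u$ to any of its members.

*b) Greedy assignments.* We use the following relaxation of equality in (1).

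*Definition II.2.* For $\alpha\ge1$, an assignment is *$\alpha$-greedy* if $\ell^{(u)}_{[j]}\le\alpha\lambda^{(u)}_j$ for all $u\in V$ and $j\le k$. It is *greedy* if this holds with $\alpha=1$, that is, if $L_{\rm avg}(X)=\Lambda$.

The condition for $j=1$ forces an $\alpha$-greedy assignment to be uncoded. We regard an uncoded assignment as a coloring $c$ of $V$ with $k$ colors. A set is *rainbow* if its nodes have distinct colors.

**Proposition II.1** ([1], [2]). *An assignment is greedy if and only if it is uncoded and every node has a rainbow site.*

For $\alpha>1$, we use the following necessary condition.

**Lemma II.2.** *Let $c$ be $\alpha$-greedy and let $u\in N\subseteq V$. Suppose $\alpha\,\tau(u,v)<\tau(u,v')$ for all $v\in N$ and $v'\notin N$. Then $|c(N)|=\min\{k,|N|\}$.*

*Proof.* Put $j=\min\{k,|N|\}$. Then $\lambda^{(u)}_j\le\max_{v\in N}\tau(u,v)$. At least $j$ colors occur within distance $\alpha\lambda_j^{(u)}$ of $u$, and every node within that distance lies in $N$. ∎

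## III. Hardness of Average-Latency Minimization on Sparse Networks

A greedy assignment exists exactly when the minimum of $L_{\rm avg}$ equals $\Lambda$. Hardness of deciding existence therefore implies hardness of minimizing $L_{\rm avg}$, with or without coding. The existence problem is in NP by Proposition II.1, so below we prove only hardness.

### A. Networks with one cycle

**Theorem III.1.** *When $k$ is part of the input, deciding whether a greedy $k$-file assignment exists is NP-complete for cycles with pendant leaves, even with integer weights at most $n$.*

We reduce from circular-arc coloring. An *arc* is a nonempty set of cyclically consecutive points of $\mathbb Z_m$. Given a list of arcs and an integer $K$, the problem is to decide whether $K$ colors suffice to give intersecting arcs different colors. It is NP-complete, with $m$ at most twice the number of arcs [10].

*Proof.* We may assume that no arc is all of $\mathbb Z_m$, since such an arc can be deleted and $K$ decreased by one. Discarding trivial instances, we may also assume that $m\ge2$, that $K$ is between $1$ and the number of arcs, and that no point lies in more than $K$ arcs. Add one-point arcs until every point lies in exactly $K$ arcs. These arcs can always be colored last, so the answer is unchanged.

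Take the cycle on $\mathbb Z_{2m}$ with unit weights. For each arc $A=\{a,\dots,a+t\}$, where $0\le t\le m-2$, attach a leaf $p_A$ to node $2a+t$ by an edge of weight $m-t$. Set $k=2m+K$. There are more than $K$ arcs, so $n>k$.

Any two cycle nodes are within distance $m$ of each other. For a cycle node $x$,
$$\tau(x,p_A)\le m\iff x\in\{2a,2a+1,\dots,2a+2t\}.\tag{2}$$
For $i\in\mathbb Z_m$, define the $k$-element set
$$S_i=\mathbb Z_{2m}\cup\{p_A:i\in A\}.$$
We now find a site for each node.

- By (2), $S_i$ is exactly the set of nodes within distance $m$ of $2i$. It is the unique site of $2i$.
- By (2), every node within distance $m$ of $2i+1$ lies in $S_i$. Every node of $S_i$ is within distance $m+1$ of $2i+1$. Distances are integers, so $S_i$ is a site of $2i+1$.
- If $p_A$ is attached to $x\in\{2i,2i+1\}$, then $p_A\in S_i$. The distances from $p_A$ to all other nodes exceed those from $x$ by the same amount. Hence $S_i$ is a site of $p_A$.

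A coloring is therefore greedy if and only if every $S_i$ is rainbow. This says that the cycle nodes take $2m$ distinct colors, the leaves use only the other $K$ colors, and leaves of intersecting arcs have different colors. Such a coloring exists exactly when the arcs are $K$-colorable. ∎

### B. A fixed number of files

When $k$ is fixed, the boundary for minor-closed classes is given by treewidth.

**Theorem III.2.** *Fix $k\ge3$, the field $\mathbb F$, and a minor-closed class $\mathcal G$ of graphs. Consider networks whose topology lies in $\mathcal G$.*

1. *If $\mathcal G$ contains all planar graphs, deciding whether a greedy assignment exists is NP-complete, even with integer weights below $2k$.*
2. *Otherwise, an assignment minimizing $L_{\rm avg}$ among all coded and uncoded assignments can be computed in polynomial time.*

For the first part, we introduce an intermediate problem.

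*Definition III.1.* A *prefix system* is a connected graph $\Gamma$ with at least one edge, in which each edge $PQ$ carries a constraint $P[i]\perp Q[j]$ with $i,j\ge1$ and $i+j\le k-1$. A *solution* gives each vertex $P$ an ordering of the $k$ colors and satisfies all constraints. Here $P[i]$ is the set of the first $i$ colors in the ordering of $P$, and $\perp$ means "is disjoint from."

**Lemma III.3.** *From a planar prefix system, one can construct in polynomial time a planar network with integer weights below $2k$ that admits a greedy assignment if and only if the system has a solution.*

*Proof.* Represent each vertex $P$ by a unit-weight path $p_1,\dots,p_k$. For each constraint $e$ of the form $P[i]\perp Q[j]$, create a unit-weight path $R_e$ on $k-i-j\ge1$ nodes, with an end $r_e$. Join $r_e$ to $p_1$ with weight $2k-i$, and to $q_1$ with weight $2k-j$. The result is a subdivision of $\Gamma$ with pendant paths, so it is planar and connected.

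All joining edges have weight greater than $k$. Hence the unique site of each $p_t$ is $\{p_1,\dots,p_k\}$. A path containing two joining edges has length greater than $2k$. The nodes at distance less than $2k$ from $r_e$ are therefore exactly
$$S_e=R_e\cup\{p_1,\dots,p_i\}\cup\{q_1,\dots,q_j\}.$$
This set has $k$ elements and is the unique site of $r_e$. Moving along $R_e$ increases all distances to $V\setminus R_e$ equally, while distances within $R_e$ stay below $k$. Thus $S_e$ is the unique site of every node of $R_e$.

A greedy coloring consequently defines an ordering for each $P$, and these orderings satisfy all constraints. Conversely, given a solution, color each path $p_1,\dots,p_k$ by its ordering. Then give each $R_e$ the $k-i-j$ colors outside $P[i]\cup Q[j]$. All sites are rainbow. ∎

*Proof of Theorem III.2, part 1.* We reduce from $3$-colorability of a connected planar graph $H$ with at least one edge, which is NP-complete [11]. Replace every edge $PQ$ of $H$ by the following two gadgets, each with its own new vertices.

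The first gadget is used only when $k\ge4$. It has new vertices $A,A'$ and the constraint $A[1]\perp A'[2]$. It also requires each of $P[k-3]$ and $Q[k-3]$ to be disjoint from each of $A[1]$ and $A'[2]$. Since $A[1]\cup A'[2]$ has three colors, given orderings of $P$ and $Q$ extend to this gadget exactly when
$$P[k-3]=Q[k-3].\tag{3}$$
For $k=3$, condition (3) holds trivially.

The second gadget has new vertices $B,B',B''$. It requires $B[1],B'[1],B''[1]$ to be pairwise disjoint, and
$$P[k-2]\perp B[1],\qquad Q[k-2]\perp B'[1],\qquad Q[k-2]\perp B''[1].$$
Then $B'[1]\cup B''[1]$ is the complement of $Q[k-2]$, and $B[1]\subseteq Q[k-2]\setminus P[k-2]$. Given orderings extend to this gadget exactly when
$$P[k-2]\ne Q[k-2].\tag{4}$$

All constraints satisfy the size conditions of Definition III.1. Together with the edge $PQ$, each gadget forms $K_4$ or a subdivision of $K_4$. The gadgets can thus be drawn side by side in place of $PQ$, and the prefix system is planar and connected.

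In any solution, (3) and the connectivity of $H$ show that $P[k-3]$ is the same set for all vertices $P$ of $H$. The color in position $k-2$ is one of the three remaining colors. By (4), these colors form a proper coloring of $H$. Conversely, a proper $3$-coloring gives orderings satisfying (3) and (4). Lemma III.3 completes the reduction. ∎

*Proof of Theorem III.2, part 2.* Graphs excluding a fixed planar minor have bounded treewidth [12], and a tree decomposition of bounded width can be computed in linear time [13]. We express the problem through local constraints and apply standard dynamic programming [14, Ch. 7].

Let $I_u(t)=\operatorname{span}\{X_u\}$ for $t\ge0$, and $I_u(t)=\{0\}$ for $t<0$. Splitting shortest paths at their first edge gives
$$U_u(t)=I_u(t)+\sum_{v:\,uv\in E}U_v\bigl(t-w(uv)\bigr).\tag{5}$$
For given $X$, system (5) has only one solution that vanishes at all negative times. Indeed, two solutions that agree for $t<T$ also agree for $t<T+\min_e w(e)$.

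Let $D$ consist of all numbers $\tau(a,b)$ and $\tau(a,b)+w(e)$, for $a,b\in V$ and $e\in E$. Call a function a *profile* if it has the form $t\mapsto\operatorname{span}\{x_i:t_i\le t\}$ for finitely many pairs $(t_i,x_i)\in D\times\mathbb F^k$. At most $k$ pairs are needed, since the dimension can increase at most $k$ times. Hence there are polynomially many profiles. Each $U_u$ is a profile, and so is every partial sum of the right side of (5).

The problem is now to label every node $u$ with a vector $X_u$ and a profile $U_u$ that eventually equals $\mathbb F^k$, subject to (5). The cost of $u$ is $\sum_j\min\{t:W_j\in U_u(t)\}$, which depends only on its label.

Use a nice tree decomposition with an empty root bag, in which each edge is introduced exactly once. For each node $u$ in a bag, a state records its label and the sum of the terms $U_v(t-w(uv))$ over the edges introduced so far in that subtree. States whose sums are not profiles are discarded. The transitions are as follows.

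- Introducing a node chooses its label and sets its sum to zero.
- Introducing an edge updates the sums of its two ends.
- At a join, labels must agree, and both the sums and the accumulated costs are added.
- Forgetting $u$ checks (5) at $u$ and adds the cost of $u$.

Keeping the least cost for each state gives an optimal labeling. Bags have bounded size, so there are polynomially many states and transitions. ∎

Graphs with one cycle have treewidth two. Part 2 therefore shows that Theorem III.1 needs $k$ to grow, unless P = NP.

## IV. Topologies that Always Admit Greedy Assignments

We now turn to the main result. Write $\varphi=(1+\sqrt5)/2$, and set
$$\alpha_3=\varphi,\qquad \alpha_k=2\quad(k\ge4).$$

**Theorem IV.1.** *Let $G$ be a topology on $n>k\ge3$ nodes, and let $1\le\alpha<\alpha_k$. Every weighting of $G$ admits an $\alpha$-greedy $k$-file assignment if and only if one of the following holds:*

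*(A) $G$ has no cycle of length four or more;*

*(B) $G$ is a cycle and $k$ divides $n$.*

*For every $k\ge3$, the equivalence fails at $\alpha=\alpha_k$.*

We prove sufficiency, necessity and sharpness in turn.

### A. Trees, triangles and cycles with $k$ dividing $n$

*Proof of sufficiency.* It is enough to construct greedy assignments. Case (B) is proved in [1]: each node has a site of $k$ consecutive nodes, so the coloring of period $k$ is greedy.

In case (A), every block of $G$ is an edge or a triangle. Replace each triangle $xyz$ by a star with a new center that stores nothing. The leg to $x$ has length
$$\tfrac12\bigl(\tau(x,y)+\tau(x,z)-\tau(y,z)\bigr)\ge0,$$
and the other legs are defined symmetrically. This gives a tree $T$ whose distances agree with $\tau$ on $V$.

We adapt the tree construction of [1]. Fix a linear order on $V$. For each vertex $x$ of $T$, sort $V$ by distance from $x$, breaking ties by this order. Let $S(x)$ consist of the first $k$ nodes.

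Suppose $v\in S(x)$ and $y$ lies on the path from $x$ to $v$. By the triangle inequality, every node that precedes $v$ in the list of $y$ also precedes $v$ in the list of $x$. Hence $v\in S(y)$. It follows that $\{x:v\in S(x)\}$ is a subtree containing $v$.

Root $T$ and visit parents before children. On visiting $x$, extend the current partial coloring so that $S(x)$ is rainbow. This is possible because, by the subtree property, all previously colored members of $S(x)$ belong to the set of the parent of $x$. They therefore have distinct colors. At the end, every $v\in V$ has the rainbow site $S(v)$. ∎

### B. All other topologies

We use very light edges to make a connected set of nodes behave like one server with several storage slots. The reverse operation, splitting such a server into co-located nodes, appears in [4].

*Definition IV.1.* A *necklace* in $G$ is a sequence of $s\ge4$ disjoint nonempty sets $B_1,\dots,B_s\subseteq V$, called *beads*. Each bead induces a connected subgraph, and for each $i$ some edge $e_i$ joins $B_i$ to $B_{i+1}$, with indices modulo $s$. Put
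$$N_i=B_{i-1}\cup B_i\cup B_{i+1}.$$
The necklace is an *obstruction* if no coloring $c$ with $k$ colors satisfies $|c(N_i)|=\min\{k,|N_i|\}$ for all $i$.

**Lemma IV.2.** *If $G$ contains an obstruction and $1\le\alpha<2$, then some weighting of $G$ admits no $\alpha$-greedy assignment.*

*Proof.* Choose $\eta>0$ with $\alpha(1+n\eta)<2$. Give edges inside a bead weight $\eta$, the edges $e_i$ weight $1$, and all other edges weight $2$.

Let $u\in B_i$. Every node of $N_i$ is within distance $1+n\eta$ of $u$. A path from $u$ to a node outside $N_i$ uses an edge of weight $2$ or two edges of weight $1$. By Lemma II.2, an $\alpha$-greedy coloring would have $|c(N_i)|=\min\{k,|N_i|\}$ for every $i$. ∎

**Lemma IV.3.** *A necklace is an obstruction in each of the following cases:*

1. *$s=4$ and the beads contain $k+1$ nodes in total;*
2. *$3\nmid s$ and the sizes $|B_1|,\dots,|B_s|$ follow the pattern $a,b,d,a,b,d,\dots$, where $a+b+d=k$.*

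*Proof.* Suppose $|c(N_i)|=\min\{k,|N_i|\}$ for all $i$.

In the first case, each $N_i$ omits one bead, so it has at most $k$ nodes and is rainbow. Any two of the $k+1$ nodes lie in a common $N_i$. All $k+1$ nodes would then have distinct colors, which is impossible.

In the second case, each of $N_2,\dots,N_{s-1}$ has exactly $k$ nodes and contains every color once. Comparing consecutive sets gives $c(B_i)=c(B_{i+3})$ for $1\le i\le s-3$. Since $3\nmid s$, the set $c(B_s)$ equals $c(B_1)$ or $c(B_2)$. Therefore $N_1=B_s\cup B_1\cup B_2$ has only $a+b$ colors. This is less than both $k$ and $|N_1|$, a contradiction. ∎

*Proof of necessity.* Suppose $G$ satisfies neither (A) nor (B). Let $C$ be a shortest cycle among those of length at least four, and let $m$ be its length. In the first three cases below we find an obstruction, so Lemma IV.2 applies.

*Case 1: $m\le k+1$.* Split $C$ into four nonempty paths and take them as beads. While the beads contain fewer than $k+1$ nodes, add an outside node to a bead containing one of its neighbors. This is possible because $G$ is connected and $n\ge k+1$. The result is an obstruction by Lemma IV.3(1).

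*Case 2: $m>k+1$ and $m=qk+r$ with $0<r<k$.* Split $C$ into $s$ consecutive paths whose sizes follow the pattern $a,b,d,\dots$, where
$$(a,b,d;\,s)=\begin{cases}(r,\;1,\;k-r-1;\;3q+1),&r\le k-2,\\(k-2,\;1,\;1;\;3q+2),&r=k-1.\end{cases}$$
In both cases the sizes are positive and sum to $m$, and $s\ge4$. Lemma IV.3(2) applies.

It remains to treat $m=qk$ with $q\ge2$. Then $m\ge6$. A chord of $C$ would create a cycle of length between $m/2+1\ge4$ and $m-1$, so $C$ has no chord. Since (B) fails and $G$ is connected, some node $p\notin C$ has a neighbor on $C$.

*Case 3: $m=qk$ and $k\ge4$.* Divide the $qk+1$ nodes of $C\cup\{p\}$ into $3q+1$ beads with size pattern $1,1,k-2,\dots$. The bead $B_3$ consists of $p$ and $k-3\ge1$ consecutive nodes of $C$, including a neighbor of $p$. The other beads are consecutive paths of $C$. Lemma IV.3(2) applies again.

*Case 4: $m=3q$ and $k=3$.* Here we modify the weights of Example 1. Label $C$ as $0,\dots,m-1$, with $p$ adjacent to $0$. Choose $\eta>0$ with $\alpha(1+\eta)<\varphi$. Give $0p$ weight $\eta$ and the two cycle edges at $0$ weight $1$. Give the other cycle edges weight $\varphi$ and all remaining edges of $G$ weight $3$. Suppose $c$ is $\alpha$-greedy.

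From node $1$, the set $\{1,0,p\}$ is within distance $1+\eta$, and every other node is at distance at least $\varphi$. This set is rainbow by Lemma II.2. The same holds for $\{m-1,0,p\}$, so $c(1)=c(m-1)$.

From a node $i$ with $2\le i\le m-2$, the set $\{i-1,i,i+1\}$ is within distance $\varphi$. Every other node is at distance at least $\varphi+1=\varphi^2>\alpha\varphi$. These sets are rainbow as well, so $c(1),\dots,c(m-1)$ has period three. Since $m-1\equiv2\pmod 3$, we get $c(m-1)=c(2)\ne c(1)$, a contradiction. ∎

### C. Sharpness of the thresholds

The next two propositions complete the proof of Theorem IV.1. For $k\ge4$, apply the first to the cycle on $k+1$ nodes. For $k=3$, apply the second. Neither topology satisfies (A) or (B).

**Proposition IV.4.** *Every network with $n=k+1$ nodes admits a $2$-greedy assignment.*

*Proof.* Let $x,y$ be nodes at the maximum distance $\Delta$. Give them the same color, and give the other nodes the remaining $k-1$ colors. Fix $u$, and assume without loss of generality that $\tau(u,y)\ge\Delta/2$.

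If $\lambda^{(u)}_j<\Delta/2$, the $j$ nodes nearest to $u$ exclude $y$ and are rainbow. Then $\ell^{(u)}_{[j]}=\lambda^{(u)}_j$. Otherwise $\ell^{(u)}_{[j]}\le\Delta\le2\lambda^{(u)}_j$. ∎

**Proposition IV.5.** *For $k=3$, every weighting of the topology in Example 1 admits a $\varphi$-greedy assignment.*

*Proof.* Replacing each edge weight by the distance between its ends does not change $\tau$. We may thus assume that every edge is a shortest path. Write
$$h=w(0p),\quad x=w(01),\quad y=w(05),\quad z=w(12),\quad z'=w(45),$$
and assume $y\le x$ by symmetry. Consider three colorings.

| Node | $0$ | $1$ | $2$ | $3$ | $4$ | $5$ | $p$ |
|---|---|---|---|---|---|---|---|
| $c_1$ | R | G | B | R | G | B | G |
| $c_2$ | R | G | B | R | G | B | B |
| $c_3$ | R | G | R | G | B | G | B |

Each gives adjacent nodes different colors, so each satisfies Definition II.2 for $j=1,2$. Say that a node $u$ *fails* if some color does not occur within distance $\varphi\lambda_3^{(u)}$ of it. A failing node has no rainbow site. Sites are connected, so every site is $\{p,0,1\}$, $\{p,0,5\}$, or three consecutive cycle nodes.

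Suppose both $c_1$ and $c_2$ have a failing node. We show that $c_3$ has none.

Under $c_1$, the only possible site that is not rainbow is $\{p,0,1\}$. If it is a site of $0$ or $p$, then so is $\{p,0,5\}$, because $y\le x$. Hence the failing node is $1$, with site $\{p,0,1\}$ and $\lambda^{(1)}_3=x+h$. Color B occurs at nodes $2$ and $5$, so
$$z>\varphi(x+h),\qquad x+y>\varphi(x+h).\tag{6}$$
Since $\varphi-1=1/\varphi$, the second inequality gives $x<\varphi y$ and $h<y$. In particular, $\{p,0,5\}$ is a site of both $0$ and $p$, with $\lambda_3^{(0)}=y$ and $\lambda_3^{(p)}=h+y$.

Under $c_2$, the only possible site that is not rainbow is $\{p,0,5\}$. Nodes $0$ and $p$ find the missing color G at node $1$, at distances $x<\varphi y$ and $h+x<\varphi(h+y)$. Hence the failing node is $5$, with site $\{p,0,5\}$. Node $4$ has color G, so
$$z'>\varphi(y+h).\tag{7}$$

Under $c_3$, the sets $\{p,0,1\}$, $\{p,0,5\}$ and $\{2,3,4\}$ are rainbow. By the sites just found, none of $0,p,1,5$ fails. Let $u\in\{2,3,4\}$ have a site other than $\{2,3,4\}$. That site contains a shortest path from $u$ that leaves $\{2,3,4\}$ through the edge $21$ or the edge $45$.

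In the first case, $\lambda_3^{(u)}\ge\tau(u,1)\ge z$. By (6), the rainbow set $\{1,0,p\}$ lies within distance
$$\lambda_3^{(u)}+x+h<(1+1/\varphi)\lambda_3^{(u)}=\varphi\lambda_3^{(u)}$$
of $u$. The second case follows in the same way from (7) and the set $\{5,0,p\}$. No node fails under $c_3$. ∎

### D. Consequences for coded assignments

Over a sufficiently large field, an MDS code attains the optimal worst-case latency $\ell^{(u)}_{[k]}=\lambda^{(u)}_k$ at every node [2]. Theorem IV.1 identifies the topologies on which coding is never needed for this purpose.

**Corollary IV.6.** *Let $n>k\ge3$. Every weighting of $G$ admits an uncoded assignment with $\ell^{(u)}_{[k]}=\lambda^{(u)}_k$ for all $u$ if and only if (A) or (B) holds.*

*Proof.* Greedy assignments have this property, which gives sufficiency. Otherwise, take a weighting with no $\frac32$-greedy assignment. Multiply its edge weights by factors in $[1,\frac32]$, chosen so that paths with different edge sets have different lengths. Every node now has exactly $k$ nodes within distance $\lambda_k^{(u)}$. An uncoded assignment with the stated property would be greedy for the new weights, and hence $\frac32$-greedy for the old ones. ∎

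Finally, dropping the divisibility condition in (B) can cost a constant factor in average latency, even with coding and arbitrarily many files. The following extends the four-node example of [2].

**Proposition IV.7.** *For every $k=3t$ and $\varepsilon>0$, some weighted cycle on $4t$ nodes satisfies $L_{\rm avg}(X)\ge(9/8-\varepsilon)\Lambda$ for every assignment $X$.*

*Proof.* Split the cycle into four beads of $t$ nodes. Use weight $\eta$ inside beads and weight $1$ between them. Then $\Lambda\le2/3+n\eta$.

Let $Z_i$ and $Y_i$ be the sets of files decodable from $B_i$ and from $N_i$, respectively. The latencies at a node of $B_i$ sum to at least $(k-|Z_i|)+(k-|Y_i|)$.

For a file $f$, let $\mu_f$ count the beads from which $f$ is decodable, and let $\mu_{f,i}$ count those contained in $N_i$. Extend each $Z_j$ to a basis of the span stored in $B_j$. Taking the union of the three bases in $N_i$ gives
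$$|Y_i|\le k-\sum_f\max\{\mu_{f,i}-1,0\}.$$
Moreover, $\sum_i\max\{\mu_{f,i}-1,0\}\ge\mu_f-1$. For $\mu_f\le3$ this holds because any three beads form some $N_i$, and for $\mu_f=4$ the left side is $8$. Therefore
$$\sum_i(k-|Y_i|)\ge\sum_f(\mu_f-1)=\sum_i|Z_i|-k.$$
The total latency is at least $t(4k-k)=3tk$, so $L_{\rm avg}(X)\ge3/4$. Taking $\eta$ small proves the claim. ∎

## V. Discussion and Future Work

For $n>k\ge3$, topology alone guarantees a greedy assignment only on trees of edges and triangles and on cycles with $k\mid n$. A guarantee for any other topology must restrict the link delays. Efficient optimization extends further when $k$ and the field are fixed, reaching all classes of bounded treewidth. When $k$ grows, a single cycle already makes it NP-hard.

We leave three questions open. The first is to classify the topologies that always admit $\alpha$-greedy assignments for $\alpha\ge\alpha_k$. The second is the supremum of $\min_X L_{\rm avg}(X)/\Lambda$ over weighted cycles, which is at least $9/8$. The third is to classify the topologies on which coding never lowers the *average* latency. That class contains (A) and (B), but it may be larger, since an uncoded assignment can be optimal without being greedy.

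## References

[1] M. Pathegama and V. R. Cadambe, "Latency-optimal geo-distributed storage over structured networks," arXiv:2609.05229, 2026.

[2] S. Acharya, P. V. Kumar, and V. R. Cadambe, "On existence of latency optimal uncoded storage schemes in geo-distributed data storage systems," in *Proc. IEEE ISIT*, 2024, pp. 1462–1467.

[3] S. Acharya, P. V. Kumar, and V. R. Cadambe, "Chromatic codes for latency optimal geo-distributed storage," in *Proc. IEEE ISIT*, 2025.

[4] S. Acharya, P. V. Kumar, and V. R. Cadambe, "Latency-optimal file assignment in geo-distributed storage with preferential demands," in *Proc. IEEE ITW*, 2025, pp. 644–649.

[5] A. Jiang and J. Bruck, "Diversity coloring for distributed storage in mobile networks," Caltech, Tech. Rep. ETR038, 2001.

[6] A. Jiang and J. Bruck, "Network file storage with graceful performance degradation," *ACM Trans. Storage*, vol. 1, no. 2, 2005.

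[7] B.-J. Ko and D. Rubenstein, "Distributed self-stabilizing placement of replicated resources in emerging networks," *IEEE/ACM Trans. Netw.*, vol. 13, no. 3, 2005.

[8] I. Baev, R. Rajaraman, and C. Swamy, "Approximation algorithms for data placement problems," *SIAM J. Comput.*, vol. 38, no. 4, pp. 1411–1429, 2008.

[9] S. R. Etesami, "An improved $(1+2e)$-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[10] M. R. Garey, D. S. Johnson, G. L. Miller, and C. H. Papadimitriou, "The complexity of coloring circular arcs and chords," *SIAM J. Algebraic Discrete Methods*, vol. 1, no. 2, pp. 216–227, 1980.

[11] M. R. Garey, D. S. Johnson, and L. Stockmeyer, "Some simplified NP-complete graph problems," *Theoret. Comput. Sci.*, vol. 1, no. 3, pp. 237–267, 1976.

[12] N. Robertson and P. D. Seymour, "Graph minors. V. Excluding a planar graph," *J. Combin. Theory Ser. B*, vol. 41, no. 1, pp. 92–114, 1986.

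[13] H. L. Bodlaender, "A linear-time algorithm for finding tree-decompositions of small treewidth," *SIAM J. Comput.*, vol. 25, no. 6, pp. 1305–1317, 1996.

[14] M. Cygan *et al.*, *Parameterized Algorithms*. Springer, 2015.
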